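# The Distortion–Rate Performance of Greedy Growing for Tree-Structured Vector Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Greedy growing designs a tree-structured vector quantizer by repeatedly making the split that removes the most distortion per unit of expected depth. Nobel and Olshen proved that the distortion tends to zero for every density with bounded support, but their argument does not say how many bits are needed. We determine the worst-case performance of the algorithm under squared error. For bounded sources in blocks of $k$ samples, at $r\ge1$ bits per sample, the worst-case distortion per sample is
$$\exp\{-\Theta(\sqrt r+r/\log 2k)\},$$
with absolute constants. Thus the distortion always decays exponentially in the rate, but the guaranteed number of decibels per bit is of exact order $1/\log 2k$. The upper bound requires only a third moment and applies to every training set. The lower bound survives pruning. We also show that on any fixed density with bounded support the algorithm eventually gains at least 4.38 dB per bit, in every dimension.

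**Index Terms**—Tree-structured vector quantization, greedy growing, expected depth, two-means trees, worst-case distortion.

## I. INTRODUCTION

A tree-structured vector quantizer (TSVQ) encodes a vector by a sequence of binary comparisons. The expected depth of the tree is both the average cost of the search and the average length of the transmitted word. The design problem is to make the distortion small subject to a bound on this depth.

The standard approximate solution is the greedy growing algorithm of Riskin and Gray [19] and Balakrishnan [2]. Nobel and Olshen [16] showed that, on a density with bounded support, it exhausts every rate budget and drives the distortion to zero. Their proofs rest on compactness, and they leave open how good the resulting tree is at a given rate. This paper answers that question in the worst case, for squared error.

### A. Greedy Growing and the Six-Decibel Rule

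Suppose that an image is coded in blocks of $k$ pixels at $r$ bits per pixel. Uniform scalar quantization gives a peak signal-to-noise ratio of about $6r$ dB whatever the distribution of the blocks. One might expect a design adapted to the distribution to secure at least a fixed fraction of this figure.

The difficulty is that a split may remove a few distant vectors and leave the rest of a region untouched. Every vector in the region then pays a full bit for almost no information. Such splits may add little to the entropy or the size of the tree, so those quantities do not control its rate. We show that geometry limits the number of such splits, and that the limit is attained. The guarantee of greedy growing turns out to be of order $\sqrt r+r/\log 2k$ dB.

### B. Relation to Previous Work

Gray and Neuhoff [8] survey the theory and practice of TSVQ. Lin and Storer [10] studied the complexity of optimal tree design and heuristics based on successive partitioning. Nobel [14], [15] obtained further qualitative results on vanishing distortion and shrinking cells.

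The closest quantitative work is that of Dasgupta and Freund [5] and of Verma, Kpotufe, and Dasgupta [20]. The latter reduce distortion by a factor $\epsilon$ in $O(k\log(1/\epsilon))$ levels of a modified two-means tree, and in fewer levels when the data have low intrinsic dimension. In both papers a cell containing outliers is cut by a sphere instead of a hyperplane. This removes the difficulty described above, but changes the algorithm. Our lower bound shows that the estimate of [20] is false for the unmodified tree. Our upper bound shows that greedy growing exceeds it by a factor of at most $O(\log 2k)$ in expected depth.

Rates are also known for subtrees of a prescribed partition tree [3] and for greedy codebooks with full search [11]. Moseley and Wang [13] analyze recursive two-means splitting under a different objective. None of these results bounds the expected depth of a greedily grown TSVQ.

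### C. Summary of Results

Section II contains definitions and two elementary estimates. Section III states the upper bound (Theorem 1), the matching lower bound (Theorem 2), and the result for a fixed density (Theorem 3). Section IV shows that suitably chosen splitting directions along a random path are almost orthogonal. This yields Theorem 1 in Section V. Section VI constructs the source of Theorem 2. Theorem 3 is proved in Section VII with the help of the Appendix.

## II. PRELIMINARIES

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown. We write $x_+=\max(x,0)$, $x_-=(-x)_+$, and $E[Y;A]=E[Y1_A]$. The source $X\in\mathbb R^k$ has distribution $P$ and a finite second moment.

### A. Best Splits

Let $V$ be a region of positive probability, with conditional distribution $P_V$ and mean $m(V)$. Suppose that an event $A$ has $P_V(A)=p\in(0,1)$, and that $X$ has means $a$ and $b$ on $A$ and its complement. Replacing $m(V)$ by $a$ and $b$ lowers the conditional mean squared error by the *gain*
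$$\frac{\|\operatorname{Cov}_V(X,1_A)\|^2}{\operatorname{Var}_V(1_A)}=p(1-p)\|a-b\|^2. \tag{1}$$
A *best split* maximizes the gain over all events. Unless $P_V$ is a point mass, a best split exists. Its two parts are separated by the perpendicular bisector of their means, and the bisector has probability zero under $P_V$ [7, Sec. 4].

For a chosen best split, let $g(V)$ be the gain and $d(V)$ the distance between the means. Call the less probable child *light* and the other *heavy*, breaking a tie arbitrarily. Let $p(V)\le1/2$ be the conditional probability of the light child, and let $u(V)$ be the unit vector pointing from the heavy mean to the light mean.

### B. Greedy Trees

For a finite tree $T$ whose terminal regions are represented by their means, $D(T)$ is the mean squared error and $R(T)$ is the expected depth. Splitting a terminal region $V$ lowers $D$ by $P(V)g(V)$ and raises $R$ by $P(V)$.

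The greedy growing algorithm starts from the root and repeatedly makes a best split of a terminal region with largest $g$. Any tree produced along the way is a *greedy tree*. Given a budget $B$, the algorithm stops when $D=0$ or when the next split would make $R>B$. All of our results hold for every way of breaking ties.

A *complete tree* is obtained by recursively making a best split of every node that is not a point mass. Greedy trees and their pruned versions [4] are subtrees of complete trees.

### C. The Random Path

Fix a complete tree, and let $V_t$ be the node of depth $t$ containing $X$. Write $m_t,g_t,d_t,p_t,u_t$ for the quantities attached to $V_t$, and let $\mathcal F_t$ be generated by the path up to depth $t$. *Step* $t$ is the passage from $V_t$ to $V_{t+1}$. If the path reaches a point mass, it stays there and has no further steps. A step is *heavy* if it enters the heavy child, which has conditional probability at least $1/2$.

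The tree below a node $V$ is a complete tree for $P_V$. Hence any estimate valid for all sources may be applied conditionally at a stopping time.

### D. Gain and Distortion

**Lemma 1:** Let $g=g(V)$ and $m=m(V)$. Let $Y=w\cdot(X-m)$ for a unit vector $w$. For $x>0$,
$$P_V(|Y|>x)\le\frac{2g}{x^2},\qquad E_V(|Y|-x)_+\le\frac g{2x},\qquad P_V(\|X-m\|>x)\le\frac{7kg}{x^2}.$$

*Proof:* Put $\pi=P_V(Y>x)$. By (1), $x\pi\le E_V[Y;Y>x]\le\sqrt{g\pi}$. Thus $\pi\le g/x^2$ and $E_V(Y-x)_+\le\sqrt{g\pi}-x\pi\le g/(4x)$. The same holds for $-Y$.

For the last bound we use a random projection, as in [5]. A standard Gaussian vector $\xi$ satisfies $|\xi\cdot y|\ge\|y\|$ with probability greater than $2/7$. Apply the first bound in the direction of $\xi$ and use $E\|\xi\|^2=k$. □

**Lemma 2:** Suppose that $E\|X\|^3\le1$ and that every terminal region of $T$ has gain at most $\lambda$. If $D=D(T)>0$, then $D\le42k\lambda\log(16/D)$.

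*Proof:* The norm $W$ of the quantization error satisfies $EW^3\le8$ and $P(W>x)\le7k\lambda/x^2$. Therefore $D\le a^2+14k\lambda\log(b/a)+8/b$ whenever $0<a<b$. Take $a=\sqrt D/2$ and $b=32/D$. □

## III. PERFORMANCE OF GREEDY GROWING

Define
$$\Phi_k(r)=\sqrt r+\frac r{\log 2k},\qquad Q_k=[-k^{-1/2},k^{-1/2}]^k.$$
Distortion for a source on $Q_k$ is the same as distortion per sample for a source on $[-1,1]^k$.

**Theorem 1:** If $E\|X\|^3\le1$, then every greedy tree $T$ satisfies
$$D(T)\le16\exp\{-c\,\Phi_k(R(T)/k)\}.$$

**Theorem 2:** For every $k\ge1$ and $r\ge1$ there is a bounded density on $Q_k$ such that every finite subtree $T$ of a complete tree with $R(T)\le kr$ satisfies
$$D(T)\ge\exp\{-C\,\Phi_k(r)\}.$$

On a density with bounded support, the algorithm with budget $kr$ terminates [16, Corollary 1], and its output has rate greater than $kr-1$. The two theorems therefore determine its worst case.

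**Corollary 1:** For $r\ge1$, let $D^*(k,r)$ be the supremum, over densities on $Q_k$, of the distortion of greedy growing with budget $kr$. Then
$$e^{-C\Phi_k(r)}\le D^*(k,r)\le Ce^{-c\Phi_k(r)}.$$
Consequently, for $\epsilon$ below an absolute constant, the budget needed to guarantee distortion $\epsilon$ is
$$\Theta\big(k\,\log(1/\epsilon)\,\min\{\log(1/\epsilon),\log 2k\}\big).$$

Theorem 1 needs no density, so it applies to training sets. Scaling and the ergodic theorem give the following.

**Corollary 2:** Let $X_1,X_2,\dots$ be stationary and ergodic with $M=E\|X_1\|^3<\infty$. Let $\hat D_n(r)$ be the training distortion of the tree grown from $X_1,\dots,X_n$ with budget $kr$. Almost surely, for all $r\ge1$,
$$\limsup_n\hat D_n(r)\le CM^{2/3}e^{-c\Phi_k(r)}.$$

On the exponential distribution itself, greedy growing stalls at a positive distortion [16, Sec. V]. Corollary 2 shows that it does not stall on training sets drawn from that distribution.

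The density in Theorem 2 depends on the rate. For a fixed density the factor $\log 2k$ eventually disappears. Let $s_k$ be the unique root in $(0,1)$ of
$$2s^{k+1}-(k+2)s+k=0, \tag{2}$$
and put $p_k^*=s_k^k$. Let $H$ denote binary entropy in bits.

**Theorem 3:** Let $T_0<T_1<\cdots$ be grown from a density with bounded support. Then
$$\liminf_{j\to\infty}\frac{10\log_{10}(1/D(T_j))}{R(T_j)/k}\ge(20\log_{10}2)\,H(p_k^*).$$
The right side exceeds $6.02$ for $k=1$, $5.77$ for $k=2$, and $4.38$ for every $k$.

We do not know whether the full 6.02 dB per bit is attained for every such density when $k\ge2$.

## IV. THE DIRECTIONS OF SUCCESSIVE SPLITS

Our task is to count the steps whose gain exceeds a threshold. We group them by the size of the product $g_td_t$. Within a group, a later step with much smaller gain has much more widely separated means. Both means lie on one side of the earlier bisector, which forces the two directions to form a nearly right or obtuse angle. This is a quantitative form of the bisector argument in [16, Lemma 4].

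At most $2k$ unit vectors can have pairwise nonpositive inner products [18]. The lemmas below provide a substitute for this fact along a random path. Throughout, $n\ge2$ is an integer.

### A. Steps of Comparable Size

**Lemma 3:** Let $w$ be a unit vector, $\gamma>0$, and $0<a\le b$. Let $I$ be any random set of at most $n$ steps, each with $g_t\ge\gamma$ and $a\le d_t\le b$. Then
$$E\sum_{t\in I}\big(|w\cdot u_t|-1/n\big)_+^2\le C\,\frac{g_0}\gamma\log\frac{nb}a.$$

*Proof:* We may assume $\gamma\le b^2$, since otherwise $I$ is empty. Put $Y=w\cdot(X-m_0)$, $M_t=E[Y|\mathcal F_t]$, $\alpha=a/(4n)$, and $\beta=2nb$. Let $\psi$ be the odd function equal to $\min\{(y-\alpha)_+,\beta-\alpha\}$ for $y\ge0$. Then
$$|y-\psi(y)|\le\alpha+(|y|-\beta)_+,\qquad E\psi(Y)^2\le4g_0\log(\beta/\alpha),$$
where the second bound follows from Lemma 1.

Suppose that $|M_t|\le\beta/2$ and $a\le d_t\le b$. Lemma 1 at $V_t$ gives $E[(|Y|-\beta)_+|\mathcal F_t]\le g_t/\beta$. Let $\delta_t$ be the mean of $\psi(Y)$ on the light child minus its mean on the heavy child. The corresponding difference for $Y$ is $d_t\,w\cdot u_t$, so
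$$|\delta_t-d_t\,w\cdot u_t|\le2\alpha+\frac{g_t}{\beta p_t(1-p_t)}=2\alpha+\frac{d_t^2}\beta\le\frac{d_t}n.$$
Hence $g_t(|w\cdot u_t|-1/n)_+^2\le p_t(1-p_t)\delta_t^2$. Orthogonality of martingale increments gives $E\sum_tp_t(1-p_t)\delta_t^2\le E\psi(Y)^2$. This bounds the contribution of the event $\{\sup_t|M_t|\le\beta/2\}$.

By Lemma 1 and Doob's inequality for the submartingale $(|M_t|-\beta/4)_+$, the complementary event has probability at most $8g_0/\beta^2$. It contributes at most $8ng_0/\beta^2\le g_0/\gamma$. □

Suppose in addition that $g_t<2\gamma$ on $I$ and that $b\le n^3a$. Let $\tau$ be a stopping time and $w$ an $\mathcal F_\tau$-measurable unit vector. Applying Lemma 3 at the first $t\ge\tau$ with $g_t<2\gamma$ gives
$$E\Big[\sum_{t\in I,\ t\ge\tau}(w\cdot u_t)^2\,\Big|\,\mathcal F_\tau\Big]\le C\log n. \tag{3}$$

### B. Steps of Very Different Sizes

**Lemma 4:** Let $I$ be any random set of at most $n$ steps $t\ge1$, each with $g_td_t\ge g_0d_0/n$ and $d_t/d_0\notin(n^{-3},n^3)$. Then
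$$E\Big[\sum_{t\in I}(u_0\cdot u_t)_+\,\Big|\,\text{step 0 is heavy}\Big]\le C.$$

*Proof:* Consider first the steps with $d_t\ge n^3d_0$. The heavy child lies in the half-space $\{x:u_0\cdot(x-m_1)\le d_0/2\}$. Thus
$$S_t=d_0/2-u_0\cdot(m_t-m_1),\qquad t\ge1,$$
is a nonnegative martingale starting at $d_0/2$. With probability at least $1-1/n$ it never exceeds $nd_0/2$. The light mean $m_t+(1-p_t)d_tu_t$ lies in the same half-space, so on this event $u_0\cdot u_t\le2S_t/d_t\le n^{-2}$. These steps contribute at most $1/n+1$.

For $j\ge0$, the steps of $I$ with $2^{-j-1}<n^3d_t/d_0\le2^{-j}$ have $g_t\ge2^jn^2g_0$. Apply Lemma 3 to each of these sets, with $w=u_0$, and sum over $j$. Their union $I'$ satisfies
$$E\sum_{t\in I'}(|u_0\cdot u_t|-1/n)_+^2\le Cn^{-2}\log n.$$
Since $|I'|\le n$, the Cauchy–Schwarz inequality gives $E\sum_{I'}|u_0\cdot u_t|\le C$. Conditioning on a heavy first step at most doubles this expectation. □

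### C. Almost Orthogonality

**Definition [Selection]:** Let $\mathcal S$ be a set of internal nodes on which the product $g(V)d(V)$ varies by a factor of at most $n$. The *$n$-selection* from $\mathcal S$ is the set $I$ of the first $n$ heavy steps with $V_t\in\mathcal S$, or of all such steps if there are fewer.

The *level* of a step is $\lfloor\log d_t/(3\log n)\rfloor$. Its *type* is the pair consisting of its level and $\lfloor\log_2g_t\rfloor$. Within $\mathcal S$, each level has at most $C\log n$ types. An ordered pair of steps in $I$ is *near* if their levels differ by at most one, and *far* otherwise.

Note that $\{s\in I\}\in\mathcal F_{s+1}$ and $\sum_sP(s\in I)\le n$. We will also use the following restart principle:

(R) If $P(|I|=n)\le1/2$ from every starting node, then the path visits $\mathcal S$ at most $4n$ times on average.

Indeed, $jn$ heavy visits occur with probability at most $2^{-j}$, and each visit is heavy with conditional probability at least $1/2$.

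**Lemma 5:** For any $n$-selection $I$,
$$E\Big\|\sum_{t\in I}u_t\Big\|^2+E\sum_{(s,t)\text{ far}}|u_s\cdot u_t|\le Cn\log^4n.$$

*Proof:* We first treat the types separately, by a dyadic recursion of the kind used in [17]. Form an orthogonal sum of copies of $\mathbb R^k$, one for each type. Let $z_i$ be the direction of the $i$th step of $I$, placed in the copy belonging to its type, with $z_i=0$ for $i>|I|$. Let $f_j^2$ be the supremum of $2^{-j}E\|\sum_{i\in L}z_i\|^2$ over intervals $L$ of $2^j$ consecutive indices. Then $f_0\le1$.

Let $z'$ and $z''$ be the sums over two successive intervals of length $2^j$. The vector $z'$ is known at the stopping time following the last step of the first interval. If that time is infinite, then $z''=0$. For each type $\kappa$ with $z'_\kappa\ne0$, put $w_\kappa=z'_\kappa/\|z'_\kappa\|$. Let $A_\kappa$ be the sum of $(w_\kappa\cdot u_t)^2$ over the steps of type $\kappa$ in the second interval. By Cauchy–Schwarz,
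$$z'\cdot z''\le2^{j/2}\Big(\sum_\kappa\|z'_\kappa\|^2A_\kappa\Big)^{1/2}.$$
Now (3) gives $E\,z'\cdot z''\le2^jf_j\sqrt{C\log n}$. Thus $f_{j+1}^2\le f_j^2+f_j\sqrt{C\log n}$, and $f_j\le1+j\sqrt{C\log n}$. Taking $n\le2^j<2n$, we find $E\|\sum_iz_i\|^2\le Cn\log^3n$.

Let $y_l$ be the sum of the directions in $I$ of level $l$, and write $x_{st}=u_s\cdot u_t$. Since a level has at most $C\log n$ types,
$$E\sum_{\text{near}}x_{st}\le3E\sum_l\|y_l\|^2\le Cn\log^4n.$$
Lemma 4, applied at each $s\in I$, gives $E\sum_{\text{far}}(x_{st})_+\le Cn$. The result follows from the identity
$$\Big\|\sum_{t\in I}u_t\Big\|^2+\sum_{\text{far}}(x_{st})_-=\sum_{\text{near}}x_{st}+\sum_{\text{far}}(x_{st})_+.\qquad\square$$

**Lemma 6:** Let $w$ be a unit vector, $0<\eta\le1/2$, and $v>0$. The expected number of steps with $v\le g_td_t\le2v$ and $|w\cdot u_t|\ge\eta$ is at most $C\eta^{-2}\log^4(1/\eta)$.

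*Proof:* Let $\mathcal S$ consist of the nodes with $v\le gd\le2v$ and $w\cdot u\ge\eta$. If its $n$-selection has $n$ elements, then $\|\sum_Iu_t\|\ge\eta n$. By Lemma 5 this has probability at most $C\log^4n/(\eta^2n)$. That is at most $1/2$ when $n$ is a sufficiently large multiple of $\eta^{-2}\log^4(1/\eta)$. Apply (R), and repeat the argument with $-w$. □

## V. PROOF OF THE UPPER BOUND

**Proposition 1:** Suppose that $E\|X\|^3\le1$ and $0<\lambda\le1$. The expected number of steps with $g_t\ge\lambda$ is at most
$$Ck\log(2k)\log(2k/\lambda).$$

*Proof:* Let $n=\lceil Ak\log^2(2k)\rceil$, where $A$ is a large absolute constant. Fix $v>0$, and let $I$ be the $n$-selection from the nodes with $v\le gd\le nv$. The matrix $\sum_Iu_tu_t^{\mathsf T}$ has trace $|I|$ and rank at most $k$, so
$$\frac{|I|^2}k\le\sum_{s,t\in I}(u_s\cdot u_t)^2. \tag{4}$$
Put $\eta=\log^{-2}n$. We bound the expectation of the right side in three parts. The diagonal contributes at most $n$, so by symmetry it suffices to consider $s<t$.

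1) *Near pairs.* Given $s\in I$, the steps near $s$ have at most $C\log n$ types. By (3), with $w=u_s$ and $\tau=s+1$, near pairs contribute at most $Cn\log^2n$.

2) *Far pairs with $|u_s\cdot u_t|\le\eta$.* By Lemma 5, these contribute at most $\eta\cdot Cn\log^4n=Cn\log^2n$.

3) *Far pairs with $|u_s\cdot u_t|>\eta$.* Divide both $[v,nv]$ and $[\eta,1]$ into dyadic intervals, and apply Lemma 6 at time $s+1$ with $w=u_s$. These pairs contribute at most $Cn\log n\,\log^5(1/\eta)\le Cn\log^2n$.

It follows from (4) that $P(|I|=n)\le Ck\log^2n/n\le1/2$ if $A$ is large. This estimate holds for every source. By (R), the expected number of steps with $v\le g_td_t\le nv$ is at most $4n$.

A step with $g_t\ge\lambda$ has $g_td_t\ge\lambda^{3/2}$. The range $[\lambda^{3/2},1]$ is covered by at most $1+2\log(1/\lambda)/\log n$ intervals $[v,nv]$. Together they contribute no more than the stated bound.

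It remains to count the steps with $g_td_t>1$. The map from $X$ to its martingale increments is bounded from $L^2$ to $\ell^2(L^2)$ and from $L^\infty$ to $\ell^\infty(L^\infty)$. Interpolation gives $\sum_tE\|m_{t+1}-m_t\|^3\le C$. Since
$$E[\|m_{t+1}-m_t\|^3\mid\mathcal F_t]=\big(p_t^2+(1-p_t)^2\big)g_td_t\ge g_td_t/2,$$
there are at most $C$ such steps on average. □

*Proof of Theorem 1:* Assume $D(T)>0$ and $r=R(T)/k>0$. Let $T_0<T_1<\cdots$ be the trees leading to $T$. Put $\Lambda_j=\log(16/D(T_j))$ and $\Lambda=\log(16/D(T))$. The algorithm always uses the largest available gain, so Lemma 2 gives
$$\Lambda_{j+1}-\Lambda_j\ge\frac{D(T_j)-D(T_{j+1})}{D(T_j)}\ge\frac{R(T_{j+1})-R(T_j)}{42k\Lambda_j}.$$
Multiplying by $\Lambda_{j+1}+\Lambda_j\ge2\Lambda_j$ and summing, we obtain
$$r\le21\Lambda^2. \tag{5}$$

Let $\lambda\le1$ be the smallest gain used in growing $T$. When that split was made, every terminal region had gain at most $\lambda$, and the distortion was at least $D(T)$. Lemma 2 therefore gives $\lambda\ge D(T)^2/(672k)$. Every internal node of $T$ has gain at least $\lambda$, so Proposition 1 gives
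$$r\le C\log(2k)\,(\Lambda+\log 2k). \tag{6}$$
Use (6) if $\Lambda\ge\log 2k$, and (5) otherwise. In both cases $r/\log 2k\le C\Lambda$. Together with (5), this yields $\Phi_k(r)\le C\Lambda$. □

## VI. A WORST-CASE EXAMPLE

The source has two orthogonal components. Splits of the first reveal a sequence of fair signs. The second is usually zero, but has rare outliers whose positions depend on those signs. Revealing a sign doubles the conditional probability of the positions consistent with it. At regular intervals a batch of $2\ell$ outliers thus becomes just worth removing, and the algorithm spends one bit on each. The outliers still waiting are spread over $\ell$ scales, so that no single split profits from many of them.

### A. Two Known Facts

Let $q=2^\nu$ be large. For $\mathbf c=(c_1,c_3,c_5,c_7)\in\mathbb F_q^4$, define a unit vector in $\mathbb R^{q-1}$ by
$$v(\mathbf c)=(q-1)^{-1/2}\Big((-1)^{\operatorname{Tr}(c_1x+c_3x^3+c_5x^5+c_7x^7)}\Big)_{x\ne0}.$$
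These vectors come from a dual BCH code. For $\mathbf c\ne\mathbf c'$, the Carlitz–Uchiyama bound [12, Ch. 9] gives
$$|v(\mathbf c)\cdot v(\mathbf c')|\le\frac{6\sqrt q+1}{q-1}\le\mu:=\frac7{\sqrt q}. \tag{7}$$
If $(c_5,c_7)$ is fixed and $(c_1,c_3)$ is uniform, the coordinates are symmetric and four-wise independent [1], [12]. Hence, for every unit vector $w$,
$$E(w\cdot v(\mathbf c))^4\le3/(q-1)^2. \tag{8}$$

We also use the following theorem of Friedgut, Kalai, and Naor [6].

**Theorem A:** Suppose that a $\{0,1\}$-valued function of independent fair signs is within squared $L^2$ distance $\Delta$ of an affine function. Then it is within squared distance $C\Delta$ of a function of at most one sign.

### B. Construction

Choose absolute constants in the following order: a small $\rho\le1/4$, a large integer $J$, and a large integer $\ell_0$. Suppose that $2q\le k<4q$ and that $\ell$ is an integer with $\ell_0\le\ell\le\nu/10$. Put $\delta=2^{-\ell}$. The quantities
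$$\ell^24^{-\ell},\qquad \ell2^\ell\mu,\qquad \nu\ell\mu \tag{9}$$
are $o(\delta)$ as $\ell\to\infty$, uniformly in $\nu\ge10\ell$.

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent fair signs, with $N$ to be chosen. Let $e_0,\dots,e_{q-1}$ be the standard basis of $\mathbb R^q$. Define
$$\theta=\rho^{1/q},\qquad\sigma_t=4^{-\ell}q^{-1/2}\theta^t,\qquad U=\sum_{t=1}^N\sigma_t\varepsilon_te_{t\bmod q}.$$

For each integer $b$ with $2\nu\le Jb\le N$, *batch* $b$ consists of the $2\ell$ indices $j=(b,i,\pm)$ with $1\le i\le\ell$. Set
$$a_b=2^{-2-(b\bmod\ell)}\theta^{Jb/2},\qquad\pi_j=\Big(\frac32+\frac i{10\ell}\Big)\frac{\sigma_{Jb}^2}{a_b^2},\qquad z_j=\pm a_bv(\mathbf c).$$
Here, through fixed bijections, $(c_1,c_3)$ encodes the signs $\varepsilon_{Jb-2\nu+1},\dots,\varepsilon_{Jb}$, and $(c_5,c_7)$ encodes $(\ell b+i)\bmod q^2$.

The numbers $\pi_j$ in batch $b$ sum to at most $13\ell4^{-\ell}\theta^{Jb}/q$. Their sum over all batches is at most $13\ell4^{-\ell}$. Let $\omega$ be independent of the signs, equal to $j$ with probability $\pi_j$, and equal to $0$ otherwise. Put $z_0=0$ and
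$$Z=z_\omega,\qquad X=(U,Z),$$
padding with zero coordinates. Then $X$ takes finitely many values in the interior of $Q_k$.

If $j$ is in batch $b$ and $j'$ is in a later batch $b'$, then for all values of the signs
$$|z_j\cdot z_{j'}|\le2^\ell\mu a_b^2. \tag{10}$$
When the labels $(c_5,c_7)$ differ, this follows from (7). When they agree, $b'-b\ge q^2/(2\ell)$, and so $a_{b'}\le2^\ell\rho^{q/(4\ell)}a_b\le2^\ell\mu a_b$.

**Definition [Main Node]:** A *main node of time* $t\le N-q$ is an event of the following form. The signs $\varepsilon_1,\dots,\varepsilon_t$ are prescribed, and $\omega$ is zero, or lies in a batch with $Jb>t$, or lies in a set $\mathcal I$. The set $\mathcal I$ is a subset of batch $b$ if $t=Jb$ for some batch $b$, and is empty otherwise.

The root is a main node. In the next three lemmas, probabilities are conditional on a main node of time $t$. The remaining signs are then fair and independent of $\omega$. The surviving $\pi_j$ are multiplied by a common factor in $[1,1+\delta]$.

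Let $U'$ be the part of $U$ due to signs after time $t$. Let $Z'$ equal $Z$ on batches with $Jb>t$, and zero elsewhere. Both have mean zero, and
$$\|U'\|^2\le2q\sigma_{t+1}^2,\qquad E(w\cdot U')^2\le\tfrac{16}{15}\sigma_{t+1}^2\quad\text{for unit }w. \tag{11}$$

### C. The Best Splits

**Lemma 7:** Let $h$ be the least positive integer such that $J$ divides $t+h$. For every event $G$ and every $\pm1$-valued function $S$ of the signs,
$$\|E[SZ';G]\|^2\le(1.6\cdot2^{-h}+0.01)\,\sigma_{t+1}^2P(G).$$

*Proof:* Fix a unit vector $w$. Write $Z'=Z_1+Z_2$, where $Z_1$ comes from batches with $Jb-t<2\nu$ and $Z_2$ from the rest.

A batch with $Jb-t=s<2\nu$ involves $\ell2^s$ vectors $v(\mathbf c)$, and each index takes $2^s$ equally likely positions. By (7), the Gram matrix of these vectors has norm at most $1+\ell2^s\mu$. Given the signs, $Z_1$ is symmetric. Summing over $s=h,h+J,\dots$ therefore gives
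$$E(S\,w\cdot Z_1)_+^2=\tfrac12E(w\cdot Z_1)^2\le1.6(1+\delta)\sigma_{t+1}^2\Big(\frac{2^{-h}}{1-2^{-J}}+2\nu\ell\mu\Big)=:K_1.$$
Thus $E[S\,w\cdot Z_1;G]\le\sqrt{K_1P(G)}$.

In the remaining batches $(c_1,c_3)$ is uniform. For $x>0$ put $y_b=a_b/(x\sqrt q)$. By (8),
$$P(|w\cdot Z_2|>x)\le\frac{C\ell}{qx^2}\sum_{Jb>t}\sigma_{Jb}^2\min(y_b^2,y_b^{-2}).$$
Group the batches into runs on which $\lfloor b/\ell\rfloor$ is constant. Along a run $y_b$ falls by a factor of at least two at each batch, so the minima sum to at most three. The largest values of $\sigma_{Jb}^2$ in the runs sum to at most $\sigma_{t+1}^2(2+q/(J\ell))$. Hence
$$P(|w\cdot Z_2|>x)\le K_2/x^2,\qquad K_2=C\sigma_{t+1}^2(\ell/q+1/J).$$
Integrating $\min\{P(G),K_2/x^2\}$ gives $E[|w\cdot Z_2|;G]\le2\sqrt{K_2P(G)}$. Add the two estimates, and take $J$ and then $\ell_0$ large. □

**Lemma 8:** If $\mathcal I$ is empty, the only best split is by the value of $\varepsilon_{t+1}$.

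*Proof:* Let $A$ be any event. Put $\alpha_s=E[\varepsilon_s;A]$ for $t<s\le N$, and $\alpha_s=0$ for $s>N$. Call $s$ *leading* if $t<s\le t+q$. The squared distance from $1_A$ to the affine functions of the leading signs is
$$\Delta=\operatorname{Var}(1_A)-\sum_{\text{leading}}\alpha_s^2.$$
Let $f_0$ and $f$ be the conditional probabilities of $A$ given the leading signs and given all the signs. Then $Ef(1-f)\le Ef_0(1-f_0)\le\Delta$.

The nonleading coefficients have sum of squares at most $\Delta$, and each satisfies $|\alpha_s|\le E|1_A-f_0|\le2\Delta$. The indicator of $\{f_0>1/2\}$ is within squared distance $2\Delta$ of $1_A$. Theorem A, applied to this indicator, yields a leading $s^*$ such that the other leading coefficients have sum of squares at most $C\Delta$.

For leading $s$ put $\beta_s=\sum_{i\ge1}\rho^i\alpha_{s+iq}$. Then $|\beta_{s^*}|\le3\rho\Delta$ and $\sum\beta_s^2\le2\rho^2\Delta$. Treating $s^*$ separately and using Cauchy–Schwarz for the rest, we get
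$$\|\operatorname{Cov}(U,1_A)\|^2=\sum_{\text{leading}}\sigma_s^2(\alpha_s+\beta_s)^2\le\sum_{\text{leading}}\sigma_s^2\alpha_s^2+C\rho\,\sigma_{t+1}^2\Delta. \tag{12}$$

Next let $A'=\{f>1/2\}$ and $G=(A\triangle A')\cap\{\omega\ne0\}$. Since $Z=Z'$ has mean zero given the signs, $\operatorname{Cov}(Z,1_A)=E[SZ';G]$ with $S=1-2\cdot1_{A'}$. Moreover,
$$P(G)\le E\min(f,1-f,\delta)\le\frac{Ef(1-f)}{1-\delta}\le\frac\Delta{1-\delta}.$$
Lemma 7 gives $\|\operatorname{Cov}(Z,1_A)\|^2\le0.9\sigma_{t+1}^2\Delta$. Choose $\rho$ so that $C\rho\le0.05$ in (12). Then
$$\|\operatorname{Cov}(X,1_A)\|^2\le\sum_{\text{leading}}\sigma_s^2\alpha_s^2+0.95\sigma_{t+1}^2\Delta\le\sigma_{t+1}^2\operatorname{Var}(1_A).$$
The $\sigma_s$ are strictly decreasing, so equality holds throughout exactly when $A$ is determined by $\varepsilon_{t+1}$. □

**Lemma 9:** If $\mathcal I$ is nonempty, every best split separates a single event $\{\omega=j\}$, $j\in\mathcal I$, from its complement.

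*Proof:* Write $t=Jb$, $\sigma=\sigma_t$, and $a=a_b$. Let $\pi_j$ now denote conditional probabilities, and put $\gamma_j=\pi_ja^2$ for $j\in\mathcal I$. These numbers lie in $[1.5\sigma^2,1.7\sigma^2]$, and distinct values differ by at least $\sigma^2/(10\ell)$. Put $\pi=P(\omega\in\mathcal I)$, so that $\pi q\le14\ell4^{-\ell}$ and $\pi a^2\le4\ell\sigma^2$. The vectors $z_j$, $j\in\mathcal I$, are constant on the node, and $\bar z=EZ=\sum_{\mathcal I}\pi_jz_j$.

*Step 1 [Unions of indices]:* For nonempty $\mathcal J\subseteq\mathcal I$, the gain of $\{\omega\in\mathcal J\}$ is
$$\frac{\|\sum_{\mathcal J}\pi_jz_j\|^2}{\sum_{\mathcal J}\pi_j}+O(\pi^2a^2).$$
Distinct indices have $z_j\cdot z_{j'}\le\mu a^2$. By (9), the gain is therefore at most $\sum_{\mathcal J}\pi_j\gamma_j/\sum_{\mathcal J}\pi_j+\delta\sigma^2$. For a single index it is at least $\gamma_j-\delta\sigma^2$.

Each weight in this average is at least $1/(3\ell)$. Including an index whose $\gamma_j$ is not maximal thus lowers the average by at least $\sigma^2/(30\ell^2)>2\delta\sigma^2$. Two maximal indices have opposite vectors, and their union has gain at most $\delta\sigma^2$. So the best unions are single indices. In particular, the optimal gain $g$ is at least $1.4\sigma^2$.

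It remains to show that a best split is a union of this kind. Put
$$\Psi(A)=\|\operatorname{Cov}(X,1_A)\|^2-g\operatorname{Var}(1_A).$$
Then $\Psi\le0$ for all events, with equality at a best split $A$.

*Step 2 [No other mass is included]:* Let $A_0=A\cap\{\omega\in\mathcal I\}$ and $A_1=A\setminus A_0$, with probabilities $P_0$ and $P_1$. Passing to the complement of $A$ if necessary, assume $P_1\le1/2$. We have
$$\operatorname{Cov}(X,1_A)=\operatorname{Cov}(X,1_{A_0})+E[U'+Z';A_1]-P_1\bar z.$$
The first term has a $U$ component of norm at most $\pi\sigma\sqrt{2q}$. Its $Z$ component is a combination of the $z_j$, $j\in\mathcal I$, with total absolute weight at most $2\pi$.

Expand the squared norm. By (9)–(11), the cross terms and $P_1^2\|\bar z\|^2$ total at most
$$CP_1(\pi q\sigma^2+\pi2^\ell\mu a^2+\pi^2a^2)\le\delta\sigma^2P_1.$$
By (11) and Lemma 7 with $h=J$,
$$\|E[U'+Z';A_1]\|^2\le\tfrac{16}{15}\sigma^2P_1(1-P_1)+0.02\sigma^2P_1.$$
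Finally, $\operatorname{Var}(1_A)\ge\operatorname{Var}(1_{A_0})+(1-4\pi)P_1(1-P_1)$. Together these give $\Psi(A)\le\Psi(A_0)-0.1\sigma^2P_1(1-P_1)$. Hence $P_1=0$.

*Step 3 [No index is divided]:* Put $\alpha_j=P(A|\omega=j)$ and $W=\sum_{\mathcal I}\pi_j^2\alpha_j(1-\alpha_j)$. Since $U'$ has mean zero given $\omega$,
$$\|E[U';A]\|^2\le2q\sigma^2\Big(\sum_{\mathcal I}2\pi_j\alpha_j(1-\alpha_j)\Big)^2\le4\ell q\sigma^2W.$$
Form a random union $\hat A$ by including each event $\{\omega=j\}$ independently with probability $\alpha_j$. By concavity, the average of $\operatorname{Var}(1_{\hat A})$ is at most $\operatorname{Var}(1_A)$. The average of $\|\operatorname{Cov}(Z,1_{\hat A})\|^2$ exceeds $\|\operatorname{Cov}(Z,1_A)\|^2$ by
$$\sum_{\mathcal I}\pi_j^2\alpha_j(1-\alpha_j)\|z_j-\bar z\|^2\ge a^2W/4.$$
The average of $\Psi(\hat A)$ is therefore at least $(a^2/4-4\ell q\sigma^2)W$. Since $a^2\ge4^{\ell-1}q\sigma^2$ and $\Psi\le0$, we conclude that $W=0$. □

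*Proof of Theorem 2:* For $k\ge2$, choose $q=2^\nu$ with $2q\le k<4q$, and put $\ell=\lfloor\min(\sqrt r,\nu/10)\rfloor$.

If $k=1$ or $\ell<\ell_0$, then $k$ or $r$ is bounded, so $r\le C\Phi_k(r)$. Take $P$ uniform on $Q_k$. The entropy of a tree, in bits, is at most its expected depth. The Shannon lower bound [8] then gives $D(T)\ge(2/\pi e)4^{-r}$, which suffices.

Otherwise use the source constructed above, with
$$t^*=\lceil2\nu+J(kr/\ell+2)\rceil,\qquad N=t^*+2q.$$
By Lemmas 8 and 9, on $\{\omega=0\}$ the path runs through main nodes and spends $2\ell$ steps on each batch. Its depth on reaching time $t^*$ exceeds $2kr$. If $R(T)\le kr$, Markov's inequality shows that with probability at least $1/2-\delta\ge1/3$ the path ends in $T$ at a main node of time less than $t^*$. The variance in such a node is at least $q\sigma_{t^*+q}^2$. Thus
$$D(T)\ge\tfrac13\,16^{-\ell}\rho^{2+2t^*/q}\ge e^{-C(\ell+r/\ell)}\ge e^{-C\Phi_k(r)}.$$

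To obtain a density, spread each atom uniformly over a small ball. Fix a set of at least two atoms. As the radius tends to zero, every limit of optimal pairs of means for the spread atoms is optimal for the atoms themselves. The bisector of such a limit contains no atom. Hence, for a sufficiently small radius, every best split keeps the balls whole and induces a best split of the atoms. There are finitely many sets of atoms, so one radius serves for all. The main nodes are then split as before, and their variances have only increased. □

## VII. PERFORMANCE ON A FIXED DENSITY

Let $P$ have a density $f$ supported, after scaling, in the unit ball $K$. We intersect all regions with $K$. By [16, Lemma 4 and Theorem 1], the trees $T_j$ exhaust a complete tree, $R(T_j)\to\infty$, and $D(T_j)\to0$. The following lemma is proved in the Appendix.

**Lemma 10:** Almost surely, $P(V_t)/\operatorname{vol}(V_t)\to f(X)\in(0,\infty)$ and $\liminf_tp_t\ge p_k^*$. Moreover, $p_1^*=1/2$, $p_2^*=(3-\sqrt5)/2$, and $p_k^*>0.203$ for all $k$.

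*Proof of Theorem 3:* Put $H^*=H(p_k^*)$. The increments of $-\log_2P(V_t)$ have conditional means $H(p_t)$ and uniformly bounded conditional variances. Lemma 10 and the strong law for martingales give
$$\liminf_t\ t^{-1}\log_2(1/\operatorname{vol}(V_t))\ge H^*\quad\text{a.s.} \tag{13}$$

Let $\tau_\lambda$ be the first $t$ with $g_t<\lambda$. Fix $\epsilon>0$ and put
$$n=\Big\lceil(1+\epsilon)\frac k{2H^*}\log_2\frac1\lambda\Big\rceil.$$
We claim that $P(\tau_\lambda\ge n)\to0$ as $\lambda\to0$. Implied constants in this proof may depend on $k$.

A region $V$ contains the two cones joining its splitting facet to the means of its children. The facet therefore has area at most $k\operatorname{vol}(V)/d(V)$. If $g(V)\ge\lambda$, then $d(V)\ge\sqrt\lambda$. Summing over depths, we find that the regions of depth $n$ making up $\{\tau_\lambda\ge n\}$ have total surface area $O(n/\sqrt\lambda)$.

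The volume of a convex body is at most its inradius times its surface area. Hence the regions with inradius below $\sqrt\lambda/n^2$ have total volume $O(1/n)$, and their total probability tends to zero. Each of the others satisfies
$$\log_2(1/\operatorname{vol}(V))\le nH^*/(1+\epsilon)+O(\log n).$$
Their total probability tends to zero by (13). This proves the claim.

Proposition 1 applies at every node, so $E[(\tau_\lambda-t)_+|\mathcal F_t]=O(\log(1/\lambda))$ uniformly in $t$. Summing over $t<\tau_\lambda$ gives $E\tau_\lambda^2=O(\log^2(1/\lambda))$. The claim and the Cauchy–Schwarz inequality now give $E\tau_\lambda\le n+o(n)$.

Let $\lambda_j$ be the smallest gain used in growing $T_j$. Then $R(T_j)\le E\tau_{\lambda_j}$, and $\lambda_j\to0$ by Proposition 1. Lemma 2, applied at the stage when that gain was used, gives $D(T_j)\le\lambda_j^{1-o(1)}$. Therefore
$$R(T_j)\le(1+\epsilon+o(1))\frac k{2H^*}\log_2\frac1{D(T_j)}.$$
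Since $\epsilon$ is arbitrary, the theorem follows. □

## APPENDIX: BALANCE OF SMALL REGIONS

*Proof of Lemma 10:* We first recall why the regions shrink, a result due to Nobel [14]. If $\operatorname{diam}V>\epsilon$, then $V$ contains a segment of length $\epsilon$. Let $A$ be the part of $V$ within distance $\eta$ of $m(V)$. For points $x$ spaced $3\eta$ apart on the segment, the sets $(A+x)/2$ are disjoint subsets of $V$. Thus $\operatorname{vol}(A)\le3\cdot2^k(\eta/\epsilon)\operatorname{vol}(V)$. Sum this over the regions of depth $t$. Absolute continuity and $E\|X-m_t\|^2\to0$ then give $P(\operatorname{diam}V_t>\epsilon)\to0$. Since the regions are nested, they shrink almost surely.

It follows that $f$ is measurable with respect to $\sigma(\bigcup_t\mathcal F_t)$, up to a Lebesgue null set. Apply martingale convergence, under Lebesgue measure on $K$, to $|f-a|$ for each rational $a$. This gives
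$$\frac1{\operatorname{vol}(V_t)}\int_{V_t}|f(x)-f(X)|\,dx\to0\quad\text{a.s.}$$
The first assertion follows. So does the fact that $P_{V_t}$ approaches the uniform distribution on $V_t$ in total variation.

Fix a path with these properties. Center each $V_t$ at its mean and scale it to diameter one. The uniform distribution on a convex body of diameter one has variance bounded below in terms of $k$. By Lemma 2, the rescaled gains are bounded away from zero, and hence so are the $p_t$.

Let $p$ be a limit point of $p_t$. Along a subsequence, the rescaled conditional law of $-u_t\cdot X$ converges to a nondegenerate law with distribution function $F$, and the splitting threshold converges to a point $s$. By the Brunn–Minkowski inequality, $F^{1/k}$ and $(1-F)^{1/k}$ are concave where positive. In particular $F$ is continuous, and $F(s)=p$. The threshold lies midway between the two conditional means, so
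$$\frac1p\int_{-\infty}^sF(x)\,dx=\frac1{1-p}\int_s^\infty(1-F(x))\,dx. \tag{14}$$

We now compare with a cone, in the manner of Grünbaum [9]. After an increasing affine change of variable, a supporting line of $F^{1/k}$ at $s$ is the identity. Then $p=s^k$ and $F(x)\le x_+^k$. Hence (14) gives
$$\frac s{k+1}\ge\frac1{1-s^k}\int_s^1(1-x^k)\,dx,$$
that is, $2s^{k+1}-(k+2)s+k\le0$. This polynomial is convex on $[0,1]$, positive at zero, and has a root with positive derivative at one. It therefore has a unique root $s_k$ in $(0,1)$, and $s\ge s_k$. Thus $p\ge p_k^*$.

The values for $k=1,2$ follow by solving (2). The distribution function $x^k$ on $[0,1]$ satisfies (14) at $s_k$, and its $(k+1)$st root is concave. The same comparison therefore gives $p_k^*\ge p_{k+1}^*$. Passing to the limit in (2) shows that $p_k^*$ decreases to $e^{-a}>0.203$, where $a=1.5936\ldots$ is the positive solution of $a=2(1-e^{-a})$. This is the splitting point of the exponential example in [16, Sec. V]. □

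## REFERENCES

[1] N. Alon, L. Babai, and A. Itai, "A fast and simple randomized parallel algorithm for the maximal independent set problem," *J. Algorithms*, vol. 7, pp. 567–583, 1986.

[2] M. Balakrishnan, "Variable rate structured vector quantization and applications to multiresolution image coding," Rensselaer Poly. Inst., Troy, NY, 1991.

[3] E. Cecini, E. De Vito, and L. Rosasco, "Multi-scale vector quantization with reconstruction trees," arXiv:1907.03875, 2019.

[4] P. A. Chou, T. Lookabaugh, and R. M. Gray, "Optimal pruning with applications to tree-structured source coding and modeling," *IEEE Trans. Inform. Theory*, vol. 35, pp. 299–315, 1989.

[5] S. Dasgupta and Y. Freund, "Random projection trees for vector quantization," *IEEE Trans. Inform. Theory*, vol. 55, pp. 3229–3242, 2009.

[6] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Adv. Appl. Math.*, vol. 29, pp. 427–437, 2002.

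[7] S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions*. Berlin: Springer, 2000.

[8] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inform. Theory*, vol. 44, pp. 2325–2383, 1998.

[9] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, pp. 1257–1261, 1960.

[10] J. Lin and J. A. Storer, "Design and performance of tree-structured vector quantizers," *Inform. Process. Manage.*, vol. 30, pp. 851–862, 1994.

[11] H. Luschgy and G. Pagès, "Greedy vector quantization," arXiv:1409.0732, 2014.

[12] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*. Amsterdam: North-Holland, 1977.

[13] B. Moseley and Y. Wang, "An objective for hierarchical clustering in Euclidean space and its connection to bisecting k-means," arXiv:2008.13235, 2020.

[14] A. B. Nobel, "Vanishing distortion and shrinking cells," *IEEE Trans. Inform. Theory*, vol. 42, pp. 1303–1305, 1996.

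[15] A. B. Nobel, "Recursive partitioning to reduce distortion," *IEEE Trans. Inform. Theory*, vol. 43, pp. 1122–1133, 1997.

[16] A. B. Nobel and R. A. Olshen, "Termination and continuity of greedy growing for tree-structured vector quantizers," *IEEE Trans. Inform. Theory*, vol. 42, pp. 191–205, 1996.

[17] M. Peligrad and S. Utev, "A new maximal inequality and invariance principle for stationary sequences," *Ann. Probab.*, vol. 33, pp. 798–815, 2005.

[18] R. A. Rankin, "The closest packing of spherical caps in n dimensions," *Proc. Glasgow Math. Assoc.*, vol. 2, pp. 139–144, 1955.

[19] E. A. Riskin and R. M. Gray, "A greedy tree growing algorithm for the design of variable rate vector quantizers," *IEEE Trans. Signal Processing*, vol. 39, pp. 2500–2507, 1991.

[20] N. Verma, S. Kpotufe, and S. Dasgupta, "Which spatial partition trees are adaptive to intrinsic dimension?" in *Proc. Conf. Uncertainty in Artificial Intelligence*, 2009; arXiv:1205.2609.
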